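# Occlusion Determines the Obstacle Spacing Needed by an Acceleration-Limited Vehicle among Constant-Velocity Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trajectory generator of Cole and Wickenheiser requires the free gap between moving obstacles to be of the order of the vehicle's turning distance. We determine, up to absolute constants, how far any deterministic algorithm can weaken this requirement. We consider one planar vehicle that can hover, with acceleration limit $a$, speed limit $v$ and clearance radius $r_c$. It starts at rest with nothing in range, among finitely many obstacles that move at constant velocities and stay $r_{obs}>2r_c$ apart. Its exact sensor has range $r_s$ and reports the first $k$ obstacles along each ray. The largest obstacle speed against which clearance can be guaranteed is

$$\Theta\Big(\min\big\{v,\ \sqrt{a(r_s-r_c)},\ \sqrt{a\,k\,r_{obs}}\big\}\Big).$$

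The last term is forced by two opaque walls of small obstacles that pass through each other and conceal one further obstacle. The matching algorithm works for arbitrarily narrow free gaps, and it reaches the goal in finite time under a connectivity assumption. Without occlusion, the spacing requirement can therefore be dropped. With a line-of-sight sensor, no sensor range can replace it.

## I. Introduction

A vehicle with limited thrust needs room to change its velocity. With acceleration $a$, matching an obstacle of speed $u$ takes a distance of order $u^2/a$. A single approaching wall shows that the sensor range must be of this order. Whether the obstacles must also be this far apart is the subject of this article.

For vehicles that change velocity instantly, safety is well understood. Reif and Sharir [3] plan among known, non-colliding, constant-velocity obstacles. Kohout et al. [4] give safety conditions in terms of the number, size and speed of the obstacles. Matveev et al. [5] show that a faster robot with a line-of-sight sensor can avoid disjoint moving obstacles, and they need spacing only to ensure progress. Their argument does not cover an acceleration limit.

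With such a limit, the vehicle must avoid inevitable collision states [6]. Bouraine et al. [7] observe that this is impossible in general with a limited field of view. They guarantee instead that the vehicle is at rest in any collision, as do [8] and [9]. Kim et al. [10] filter control inputs against the possible occupancy of hidden obstacles. We know of no earlier work that determines how much separation between obstacles makes collisions avoidable altogether under occlusion.

The closest work is that of Cole and Wickenheiser [1], which extends [2]. Their obstacles are finite in number, move at constant velocities below the vehicle's cruise speed, and stay $r_{obs}$ apart. Their Theorem 3 asserts clearance and finite-time arrival when the cruise speed obeys the bounds in their Theorem 2. These bounds require both $r_s-r_c$ and the free gap $r_{obs}-2r_c$ to be at least a constant multiple of $u^2/a$. The gap is meant to leave room for a turn.

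We show that a single vehicle that can hover needs no such room, and that spacing matters because obstacles hide one another. If the sensor reports $k$ obstacles along each ray, the correct requirement is that $k\,r_{obs}$ be at least of order $u^2/a$. The free gap only has to be positive. The improvement over [1] is in the dependence on the parameters, not in the numerical constants.

Several ingredients come from earlier work. Hoy [11, Sec. 4.4] ends a maneuver at an obstacle's velocity. Our contribution there is a way to reach such a state through arbitrarily many other obstacles. Sensors that penetrate a fixed number of walls are studied in [12]. Blocking all long segments with a union of lattices or cut-and-project sets is an idea from the theory of dense forests, due to Peres (see [13]) and Adiceam et al. [14]. Our sets must also move through one another without colliding.

Sec. II defines the problem. Sec. III describes the algorithm, and Sec. IV builds the environment for the lower bound. Sec. V states the theorems, which are proved in Appendices A–C. Sec. VI concludes.

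## II. Problem Definition

A *generator* assigns a trajectory $p(t)\in\mathbb R^2$, $t\ge0$, to each environment. It knows its position, the goal, and the constants $a,v,u,r_c,r_s,r_{obs},k$. Its memory and computation are unlimited. It is deterministic and causal: if two environments give the same sensor reports along the first one's trajectory during $[0,t]$, then the two trajectories agree on $[0,t]$.

### A. Algorithm Properties

**Property 1 (clearance).** At all times the vehicle is at least $r_c>0$ from every obstacle.

**Property 2 (arrival).** At some finite time the vehicle is at rest at the goal.

### B. Algorithm Assumptions

**Assumption 1.** The vehicle starts at rest. Its velocity is Lipschitz, with $\|\ddot p\|\le a$ and $\|\dot p\|\le v$.

**Assumption 2.** The obstacles are finitely many compact sets $O_i(t)=O_i+tw_i$, with $\|w_i\|\le u$. For all $t\ge0$, any two are at least $r_{obs}>2r_c$ apart. Initially none is within $r_s>r_c$ of the vehicle.

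**Assumption 3.** The sensor has *depth* $k\in\{1,2,\dots,\infty\}$. It reports a point $q\in O_i(t)$, with its velocity $w_i$, exactly when $\|q-p(t)\|\le r_s$ and the segment $[p(t),q]$ meets at most $k$ obstacles.

**Assumption 4** (needed only for Property 2). For each velocity $w$, the set

$$F_w=\{y:\operatorname{dist}(y,O_i)>r_c\text{ whenever }w_i=w\}$$

is connected, and the goal lies in $F_0$. For convex obstacles, connectedness is automatic.

We also consider a *first-return scanner*, which reports only the first obstacle point on each ray, within range, and its velocity. It gives less information than a sensor of depth 1.

Wind enters through $a$, as in [1]. Let $m$ be the mass, $f_{p,max}$ the available planar thrust, and $f_d=K_d(v+v_{air,max})^2$ the largest drag. Our algorithm respects the thrust limit if $a=(f_{p,max}-f_d)/m$. Our lower bound covers all level flight if $a=(f_{p,max}+f_d)/m$.

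## III. Trajectory Generation

The vehicle hovers until an obstacle approaches, and then travels beside that obstacle. From either state it searches for a way forward. Suppose that $u<v$ and

$$\min(r_s-r_c,\ k\,r_{obs})>20u^2/a. \tag{1}$$

Choose units with $u=a=1$, and reduce $v$ if necessary so that $v\le2$. Fix $r>r_c$ with

$$r+r_c\le r_{obs},\qquad r+20\le r_s,\qquad r-r_c+20<k\,r_{obs}. \tag{2}$$

### A. Holding States

A *padded obstacle* is the closed $r$-neighborhood of an obstacle. An event $(x,t)$ is *free* if $x$ lies in no padded obstacle at time $t$. *Frame $w$* has coordinates $y=x-tw$.

A *move with cap* $\nu$ is the fastest straight rest-to-rest motion, in a given frame, with acceleration at most 1 and speed at most $\nu$. Over a distance $d$ it takes time at most $d/\nu+\nu$.

In Secs. III-A to III-C, the origin of space and time is the vehicle's current event. For $T\ge8$, define

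$$\Omega_T=\{(x,t):\ \|x\|\le t,\ \ \|x\|^2+\max(t-T,0)^2\le16\}. \tag{3}$$

These compact sets increase with $T$, and $\|x\|+t\le T+4\sqrt2$ on $\Omega_T$. There are two holding states:

- The vehicle is *sheltered* if it is at rest and $\Omega_8$ is free.
- It is *riding* if it has the velocity of some obstacle and its distance from that obstacle lies in $[r_c,r]$.

### B. Boarding an Obstacle

If $\Omega_9$ is free, a sheltered vehicle waits one time unit. Otherwise, let $T\in(8,9]$ be the least value for which $\Omega_T$ is not free. Choose an event $(x^*,t^*)\in\Omega_T$ in a padded obstacle, and let $w$ be that obstacle's velocity. Put

$$n=x^*/\|x^*\|,\qquad q=x^*-w-\tfrac32n.$$

The vehicle then performs three phases:

1. It moves to $q$ with cap 1 and waits until time $t^*-3$.
2. It accelerates uniformly to velocity $n$ in one time unit.
3. It changes its velocity uniformly from $n$ to $w$ in two time units.

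### C. Recovering a Holding State

This maneuver applies when the vehicle has clearance $r_c$ and velocity $w$, with $\|w\|\le1$, and every padded obstacle within distance $19.5$ has velocity $w$.

If the vehicle is in a padded obstacle, it is already riding. Otherwise, consider braking to rest at unit deceleration. Let $\Omega'$ consist of the events on that braking path, together with the translate of $\Omega_8$ based at its last event.

If $\Omega'$ is free, the vehicle brakes and is sheltered. If not, it chooses a non-free $(x,t)\in\Omega'$ and puts $y=x-tw$. In frame $w$ it makes a move with cap $\|y\|/t$, to the first point of $[0,y]$ that lies in a padded obstacle of velocity $w$.

### D. Searching for the Goal

Now put the goal at the origin and measure time from the start. Fix $\eta_0\in(0,1)$ so that a move of length at most $\eta_0$ with cap $v-1$ takes time at most $1/6$. The generator repeats two steps.

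**Hold.** If riding, continue for one time unit. If sheltered, apply Sec. III-B once.

**Search.** Let $t$ be the time, $w$ the vehicle's velocity, and $y_0=p(t)-tw$. Skip this step if $\|y_0\|>\sqrt t$. Otherwise put $\eta=\min(\eta_0,1/t)$ and form a finite graph in frame $w$:

- The vertices are $y_0$, the *target* $-\sqrt t\,w$, and the points of $(\eta/4)\mathbb Z^2$ within $2\sqrt t$ of the origin.
- The edges are the segments between vertices that have length at most $\eta$ and lie in $F_w$.

Explore this graph depth first from $y_0$, traversing each edge by a move with cap $v-1$. Before each move, abort if a padded obstacle with velocity other than $w$ is within distance 20. Otherwise, stop at the target, or back at $y_0$ once its component is exhausted. In all three cases, apply Sec. III-C if any move was made.

For $w=0$ the target is the goal. For $w\ne0$ and large $t$, it lies behind all obstacles of velocity $w$.

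## IV. Obstacle Field Construction

In the lower bound, two walls close on the vehicle from above and below. Each wall consists of two layers sliding along one another. An obstacle with a suitable velocity can cross both layers, because its direction of motion relative to them is different for each. No sight line can cross both.

Let $k<\infty$, $\rho=1/2000$ and $\beta=1/50$. Choose units with $u=5$ and $r_{obs}=\rho/(8k)$. The vehicle starts at the origin.

### A. Layers

In this section, indices label layers. The four layers have velocities

$$w_1=(0,-1),\quad w_2=(1,-1),\quad w_3=(0,1),\quad w_4=(2,1).$$

We reserve $w_5=(3,-2)$ and $w_6=(-2,2)$ for a hidden disk. Each layer $i$ has four *partners* $j$, listed below. Here $\gamma_{ij}$ is the horizontal component of $w_i-w_j$ divided by its vertical component.

| Layer $i$ | Partners $j$ | $\gamma_{ij}$ |
|---|---|---|
| 1 | 3, 4, 5, 6 | $0,\ 1,\ -3,\ -2/3$ |
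| 2 | 3, 4, 5, 6 | $-1/2,\ 1/2,\ -2,\ -1$ |
| 3 | 1, 2, 5, 6 | $0,\ -1/2,\ -1,\ -2$ |
| 4 | 1, 2, 5, 6 | $1,\ 1/2,\ -1/3,\ -4$ |

Rows 1 and 2 share no value of $\gamma$, and neither do rows 3 and 4. Fix twelve algebraically independent numbers $\lambda_{ij}=\lambda_{ji}\in[1,2]$, one for each pair of partners. The vectors $\xi_{ij}=\lambda_{ij}(1,-\gamma_{ij})$ satisfy

$$\xi_{ij}\cdot(w_i-w_j)=0,\qquad\|\xi_{ij}\|<9. \tag{4}$$

Put $\theta_1=\theta_2=0$ and $\theta_3=\theta_4=1/2$. Let $Z_i$ be the set of points $z$ such that

$$\xi_{ij}\cdot z\in\theta_i+\mathbb Z\ \text{ for both partners }j\le4,\qquad \operatorname{dist}(\xi_{ij}\cdot z,\mathbb Z)\le\beta\ \text{ for }j=5,6. \tag{5}$$

**Lemma 1.** There is an absolute constant $L>2$ with the following property. For every direction, each of the pairs $\{1,2\}$ and $\{3,4\}$ contains an index $i$ such that every segment of length $L-2$ in that direction passes within $\rho/16$ of a point of $Z_i$.

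*Proof.* See Appendix B.

### B. Walls

Define the absolute constants

$$W=2L+3,\qquad\delta_0=\frac{\beta}{2W},\qquad D=1+\frac3{\delta_0},\qquad\tau=D+W.$$

Choose $h_0>\max(r_s+1,\ D+\tau+a\tau^2/2)$, and put $h(t)=h_0-t$. Let

$$I_1=[h_0,h_0+L],\quad I_2=I_1+L+1,\quad I_3=-I_1,\quad I_4=-I_2.$$

Layer $i$ consists of the disks of radius $\rho$ with centers $z+tw_i$, where $z\in Z_i$, $z_y\in I_i$ and $|z_x|\le ah_0^2+8h_0$.

If $k\ge2$, replace each of these disks by $2k$ separate obstacles. In coordinates centered on the disk, with unit $\rho/8$, they are the segments

$$[-3,3]\times\{1+j/k\}\quad\text{and}\quad\{4+j/k\}\times[-6,6],\qquad j=1,\dots,k. \tag{6}$$

Call the resulting environment $\mathcal E$.

### C. The Hidden Disk

Let $p$ be the generator's trajectory in $\mathcal E$. Let $t^*$ be the first time at which $|p_y(t)|=h(t)-D$. The choice of $h_0$ gives $\tau<t^*<h_0$.

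Suppose that $p_y(t^*)\ge0$. The environment $\mathcal E'$ consists of $\mathcal E$ and one disk of radius $\rho$ with center

$$b(t)=p(t^*)+(t-t^*)\big(w_5+(\delta,0)\big), \tag{7}$$

where $\delta\in[0,\delta_0]$ is chosen in Appendix B. If $p_y(t^*)<0$, use $w_6$ instead and exchange the roles of the walls.

## V. Trajectory Guarantees and Their Limits

### A. Sufficient Spacing

**Theorem 1.** Under Assumptions 1–3, suppose that $u<v$ and (1) holds. Then the generator of Sec. III has Property 1. Under Assumption 4 it also has Property 2.

With a first-return scanner, the same conclusions can be achieved when $u<v$ and $\min(r_s-r_c,r_{obs})>40u^2/a$. In that case, Property 2 needs Assumption 4 with radius $\max(r_c,20u^2/a)$.

*Proof.* See Appendix A.

These conditions do not involve the number or size of the obstacles, or the width of the free gap.

### B. Necessary Spacing

**Theorem 2.** There is an absolute constant $c>0$ such that the following holds whenever $k\,r_{obs}\le c\,u^2/a$. For all $v$ and $r_s$, every generator obeying Assumptions 1 and 3 collides with an obstacle in some environment obeying Assumptions 2 and 4. The obstacles are convex, and they are congruent disks if $k=1$.

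*Proof.* See Appendix B.

The proof applies even if the sensor has unlimited range, the obstacles start arbitrarily far away, and the generator knows all but one of them in advance.

### C. Largest Tolerable Obstacle Speed

**Theorem 3.** Let $u^*$ be the supremum of the speeds $u$ for which some generator guarantees Property 1 under Assumptions 1–3. Put

$$U=\min\big\{v,\ \sqrt{a(r_s-r_c)},\ \sqrt{a\,k\,r_{obs}}\big\}.$$

Then $U/\sqrt{20}\le u^*\le CU$ for an absolute constant $C$. The same bounds hold if Assumption 4 is made and Property 2 is also required. For Property 1 with a first-return scanner, they hold with $k=1$ and with $40$ in place of $20$.

*Proof.* See Appendix C.

## VI. Conclusion

For one hovering-capable vehicle among constant-velocity obstacles, the requirement $r_{obs}-2r_c\gtrsim u^2/a$ of [1] can be weakened to $k\,r_{obs}\gtrsim u^2/a$, and no further except for a constant factor.

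Several questions remain. The constant $c$ comes from a compactness argument and is very small, so the sharp constant is unknown. As in [1], arrival is only shown to take finite time. Our generator gives up constant cruise speed, its acceleration is only piecewise constant, and it may be carried far from the goal. We have not extended it to several vehicles, noisy sensors or maneuvering obstacles.

## Appendix A: Proof of Theorem 1

We verify in turn the sensing, each maneuver, and arrival.

### A. Sensing and Holding

Suppose the vehicle has clearance $r_c$, and let $q$ be an obstacle point within $r+20$ of it. Obstacles meet $[p,q]$ only in a subsegment of length at most $r+20-r_c<k\,r_{obs}$. Such a subsegment cannot meet $k+1$ obstacles, so $q$ is reported. Hence:

**(S)** For each point within distance 20 and each velocity $w$, the vehicle knows whether that point is within $r$ of an obstacle of velocity $w$, and if so at what distance.

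Take the current event as origin. Since obstacle speeds are at most 1, we also have:

**(P)** A padded obstacle that contains a future event $(x,t)$ is now within $\|x\|+t$ of the vehicle.

Thus the vehicle knows which future events with $\|x\|+t\le20$ are free. Together with (S), this covers every test in Sec. III. By (2) and (P), the vehicle is initially sheltered.

A riding vehicle keeps a constant distance from its obstacle. Every other obstacle stays at least $r_{obs}-r\ge r_c$ away, so riding is safe for all time.

### B. Boarding

If $\Omega_9$ is free, waiting is safe. The vehicle is then sheltered again, because $\Omega_8$ delayed by one time unit lies in $\Omega_9$.

Otherwise, the least $T$ exists by compactness. Consider an event of $\Omega_T$ that has $t<T$, or that satisfies the second inequality in (3) strictly. It lies in $\Omega_{T'}$ for some $T'<T$, so it is free. This has three consequences:

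- Every event of $\Omega_T$ is a limit of free events, and so has distance at least $r$ from all obstacles.
- The number $s=t^*-T$ satisfies $s\ge0$ and $\|x^*\|^2+s^2=16$.
- The open space-time ball of radius 4 about $(0,T)$ is free. Here we use $T>8$, which puts this ball inside $\{\|x\|\le t\}$.

The events $(x^*+\sigma w,\ t^*+\sigma)$ are not free. This line is therefore tangent to the ball, which gives

$$x^*\cdot w=-s. \tag{8}$$

It follows that $s\le\|x^*\|$ and $\|x^*\|\ge2\sqrt2$. In particular, $n$ is defined.

All three phases have speed and acceleration at most 1. Phases 2 and 3 displace the vehicle by $n/2$ and $n+w$. It therefore reaches $x^*$ at time $t^*$ with velocity $w$, and is riding. It remains to show that the path lies in $\Omega_T$ and that phase 1 has enough time.

At time $t^*-\sigma$, where $0\le\sigma\le2$, the position is $x^*-d$, with

$$d=\sigma w+\tfrac14\sigma^2(n-w),\qquad\|d\|\le\sigma.$$

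Using (8) and $\|x^*\|+s\ge4$, we obtain

$$\|x^*-d\|^2+(s-\sigma)^2=16-\tfrac12\sigma^2(\|x^*\|+s)+\|d\|^2+\sigma^2\le16.$$

So phase 3 satisfies the second inequality in (3).

By (8), $q\cdot n\ge\|x^*\|-3/2>0$. Hence $\|p\|$ is nondecreasing during phases 1 and 2, and those phases satisfy the same inequality. In particular $\|q\|\le4$, so the first move takes time at most $5<t^*-3$. Finally, $\|p(t)\|\le t$ because the speed is at most 1.

### C. Recovery and Search

Only the last case of Sec. III-C needs proof. Every event of $\Omega'$ satisfies

$$\|x\|\le t,\qquad\|x\|+t\le\tfrac32+8+4\sqrt2<15.5.$$

By (P), the chosen event lies in a padded obstacle of velocity $w$. That padded obstacle now contains $y$. The current event is free, so $t>0$ and $y\ne0$, and the move is well defined.

During the move, the vehicle's velocity is a convex combination of $w$ and $x/t$, so its speed is at most 1. Suppose it has covered the fraction $\alpha$ of $[0,y]$ at time $\sigma$. The lag $\sigma-\alpha t$ starts at 0 and is nondecreasing. By the bound on a move's duration, it never exceeds the cap $\|y\|/t\le2$. The position is $p=\alpha x+(\sigma-\alpha t)w$, so

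$$\|p\|+\sigma\le\alpha(\|x\|+t)+2(\sigma-\alpha t)<19.5.$$

By (P), the vehicle meets no padded obstacle of another velocity. It stops at the first one of velocity $w$. It thus keeps distance at least $r$ from all obstacles and ends riding.

A search move has speed at most $v\le2$ and lasts at most $1/6$. Padded obstacles of other velocities start more than 20 away, so they stay more than $19.5$ away. The remaining obstacles are cleared because the edge lies in $F_w$. Each search move is therefore safe, and Sec. III-C applies at its end.

Every round of the generator is finite, lasts at least one time unit, and ends in a holding state. Property 1 follows by induction.

### D. Arrival

Suppose the vehicle is never at rest at the goal. Choose $M$ so that all padded obstacles start within $M$ of the goal. Searches use only the finitely many velocities $0,w_1,w_2,\dots$. Below, "late" means begun at a sufficiently large time $t$.

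*Searches keep occurring.* A riding vehicle has $\|y_0\|\le M$. A sheltered vehicle either boards an obstacle or waits until $\|p\|\le\sqrt t$.

*Late searches are not aborted.* Throughout a search in frame $w$, padded obstacles of velocity $w'\ne w$ are at distance at least $t\|w-w'\|-2\sqrt t-M$. For large $t$ this exceeds 20.

*Late searches reach their targets.* Boarding and recovery keep distance $r$ whenever they change the vehicle's motion. A starting point closer than $r$ to an obstacle must therefore be the end of an earlier search, and it lies in $F_w$. A late search ends at its own starting point or at its target. That target is far from all obstacles, since ending at the goal has been excluded. So only finitely many starting points are closer than $r$ to an obstacle.

Consequently, for each $w$, some compact set $Q\subset F_w$ contains all starting points of norm at most $M+1$, the circle $\|y\|=M+1$, and the goal if $w=0$. Since $F_w$ is open and connected, we may enlarge $Q$ to be connected.

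For large $t$, the set

$$Q\cup\{y:M+1\le\|y\|\le\sqrt t\}$$

is connected, lies within $\sqrt t$ of the origin, and contains $y_0$ and the target. Its distance from the complement of $F_w$ has a positive lower bound independent of $t$. Join $y_0$ to the target by a chain in this set with steps at most $\eta/2$, and round the intermediate points to the grid. Since $\eta\to0$, the result is a path in the search graph when $t$ is large.

*Successive late searches use strictly slower frames.* Consider a late search with $w\ne0$ that ends at time $t'$. At its target no padded obstacle is within 20, so the vehicle brakes. It is sheltered at time $t'+\|w\|$ at the point $\mu w$, where

$$\mu=t'-\sqrt t+\|w\|/2\ge0.$$

The next search is in frame 0 unless the vehicle first boards an obstacle. Suppose it boards one of velocity $w'$ at time $t''$. Then $t''\ge\mu+\sqrt t$, and the boarding point is within 4 of $\mu w$. Therefore

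$$t''\|w'\|\le\mu\|w\|+M+4\le t''\|w\|-\sqrt t\,\|w\|+M+4<t''\|w\|.$$

The next search then uses frame $w'$, with $\|w'\|<\|w\|$.

There are finitely many frames, so some late search has $w=0$. It reaches the goal, a contradiction.

### E. First-Return Scanner

Replace $r_c$ by $\max(r_c,20)$. The hypotheses give $r_{obs}>2r_c$ and (1), with $k=1$, for the new radius. It suffices to prove (S).

Let $\|x-p\|\le20$. Let $q$ be a point of $O_i(t)$ nearest to $x$, and suppose $\|q-x\|\le r$. Let $q'$ be the first obstacle point on $[p,q]$. Then $\|q-q'\|\le r+20-r_c<r_{obs}$, so $q'\in O_i(t)$.

Since $\|q'-p\|\ge r_c\ge\|x-p\|$, the distance to $x$ strictly increases along the ray beyond $q'$. Hence $q=q'$, and the scanner reports $q$. ∎

## Appendix B: Proofs of Lemma 1 and Theorem 2

### A. Proof of Lemma 1

We use Kronecker's theorem: if the coordinates of $\nu\in\mathbb R^4$ are linearly independent over $\mathbb Q$, then $\{\sigma\nu:\sigma\ge0\}$ is dense in $\mathbb T^4=\mathbb R^4/\mathbb Z^4$.

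We treat the pair $\{1,2\}$, since the other pair is identical. Put $\Phi_i(x)=(\xi_{ij}\cdot x)_j$, with the partners in increasing order.

For every unit vector $e$, at least one of $\Phi_1(e)$ and $\Phi_2(e)$ has independent coordinates. Otherwise there are nonzero integer vectors $(m_j)$ and $(n_l)$ such that $\sum m_j\xi_{1j}$ and $\sum n_l\xi_{2l}$ are both orthogonal to $e$. Their determinant then vanishes:

$$\sum_{j,l}m_jn_l(\gamma_{1j}-\gamma_{2l})\lambda_{1j}\lambda_{2l}=0.$$

By the table, the left side is a nonzero rational polynomial in the $\lambda$'s. This contradicts algebraic independence.

The first two coordinates of $\Phi_i$ form an invertible linear map. By (5), there is thus an open neighborhood $G_i\subset\mathbb T^4$ of $(\theta_i,\theta_i,0,0)$ such that $\Phi_i(x)\in G_i$ implies $\operatorname{dist}(x,Z_i)<\rho/16$.

Fix $e$, and choose $i$ so that $\Phi_i(e)$ has independent coordinates. By Kronecker's theorem, the open sets

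$$\{(\omega,e'):\ \omega+\sigma\Phi_i(e')\in G_i\},\qquad\sigma\ge0,$$

cover the compact set $\mathbb T^4\times\{e\}$. Finitely many of them therefore cover $\mathbb T^4\times N$ for some neighborhood $N$ of $e$. This gives one length that works for all starting points and all directions in $N$. Finitely many such neighborhoods cover the unit circle, and we take $L-2$ to exceed all their lengths. ∎

### B. Spacing in $\mathcal E$

The disk centers are separated as follows:

- In one layer, two centers differ by a nonzero integer in some coordinate $\xi_{ij}\cdot z$ with $j\le4$. They are at least $1/9$ apart.
- In different layers of one wall, their heights differ by at least 1.
- In layers $i$ and $j$ of opposite walls, (4) and (5) show that their difference has inner product with $\xi_{ij}$ in $\frac12+\mathbb Z$ at all times. They are at least $1/18$ apart.

The segments (6) lie inside their disk and are at least $\rho/(8k)=r_{obs}$ apart. All speeds are below 5, and all obstacles start outside the sensor range. So $\mathcal E$ obeys Assumption 2.

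### C. Spacing in $\mathcal E'$

From (7),

$$b_y(t)-h(t)=(t^*-t)-D,\qquad -h(t)-b_y(t)=3(t-t^*)-h(t^*)-p_y(t^*),$$

where $h(t^*)+p_y(t^*)\ge D$. For each layer $i$, there is thus a time interval $J_i$ outside which $b(t)$ differs in height by at least 1 from all centers of that layer. The interval does not depend on $\delta$. It has length at most $W$, and its distance from $t^*$ is at least $(D-1)/3=1/\delta_0$.

By (4),

$$\phi_i(t):=\xi_{i5}\cdot(b(t)-tw_i)=\xi_{i5}\cdot(p(t^*)-t^*w_i)+\lambda_{i5}\,\delta\,(t-t^*).$$

Fix $t_i\in J_i$. As $\delta$ runs over $[0,\delta_0]$, the value $\phi_i(t_i)$ runs linearly over an interval of length at least 1. It is therefore within $3\beta$ of an integer for at most a fraction $12\beta$ of the values of $\delta$. Since $48\beta<1$, some $\delta$ avoids this for all four layers. Fix that $\delta$.

On $J_i$, the function $\phi_i$ varies by at most $2\delta_0W=\beta$, so it stays at least $2\beta$ from $\mathbb Z$. By (5), every $z\in Z_i$ then satisfies

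$$|\xi_{i5}\cdot(b(t)-z-tw_i)|\ge\beta\qquad(t\in J_i).$$

Thus $b(t)$ is always at least $\beta/9>3\rho$ from every other center. The added disk has speed below 5 and starts above the upper wall. Hence $\mathcal E'$ obeys Assumption 2. Both environments obey Assumption 4, because their obstacles are convex and none is stationary.

### D. Invisibility and Collision

Let $t\le t^*-\tau$. The vehicle is between the walls, and the added disk lies entirely above all other obstacles. Any segment from the vehicle to that disk therefore crosses both upper layers. Within each layer it has a subsegment of length $L-2$ whose heights stay at least 1 inside the layer's band.

In each layer's frame, the segment's abscissas have absolute value at most $ah_0^2/2+7h_0+\rho$. It thus stays away from the ends of the layer. By Lemma 1, it passes within $\rho/16$ of the center of a disk of the upper wall.

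For $k=1$, the segment meets that disk. For $k\ge2$, use the coordinates of (6). The segment crosses the whole disk and passes through a point $(x_0,y_0)$ with $|x_0|+|y_0|\le1$. If it is within $45^\circ$ of vertical, it meets all $k$ horizontal segments. Otherwise it meets all $k$ vertical segments.

In every case, it meets $k$ obstacles before the added disk, so that disk is not reported. The disk also hides nothing, since no obstacle lies beyond it. By causality, the trajectory $p'$ in $\mathcal E'$ agrees with $p$ on $[0,t^*-\tau]$.

Take $c=\rho^2/(400\tau^2)$. In the present units, the hypothesis $k\,r_{obs}\le cu^2/a$ reads $a\le\rho/(2\tau^2)$. The two trajectories have equal positions and velocities at time $t^*-\tau$, so

$$\|p'(t^*)-b(t^*)\|=\|p'(t^*)-p(t^*)\|\le a\tau^2<\rho.$$

The vehicle is inside the added disk at time $t^*$. ∎

## Appendix C: Proof of Theorem 3

The lower bounds on $u^*$ follow from Theorem 1. Theorem 2 gives $u^*\le\sqrt{a\,k\,r_{obs}/c}$. It also covers the first-return scanner, whose reports are determined by those of a sensor of depth 1.

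For the other two terms, let a square approach face first at speed $u$, from a distance $r_s+\varepsilon$. If $u>v$, its face reaches the vehicle within time $(r_s+\varepsilon)/(u-v)$. If $u^2>2a(r_s-r_c)$, the signed distance to the face at time $u/a$ is at most

$$r_s+\varepsilon-\frac{u^2}{2a},$$

which is below $r_c$ for small $\varepsilon$. In both cases, take the square so large that the vehicle cannot pass a corner in the time available. The theorem follows with $C=\max(\sqrt2,\,c^{-1/2})$. ∎

## References

[1] K. Cole and A. M. Wickenheiser, "Reactive trajectory generation for multiple vehicles in unknown environments with wind disturbances," arXiv:1708.03427, 2017.

[2] K. Cole and A. Wickenheiser, "Reactive trajectory generation in an unknown environment," arXiv:1703.00461, 2017.

[3] J. Reif and M. Sharir, "Motion planning in the presence of moving obstacles," *J. ACM*, vol. 41, 1994.

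[4] R. Kohout, J. Hendler, and D. Musliner, "Guaranteeing safety in spatially situated agents," *Proc. AAAI*, 1996.

[5] A. S. Matveev, M. C. Hoy, and A. V. Savkin, "Reactive kinematic navigation among moving and deforming obstacles with global proofs," arXiv:1403.4929, 2014.

[6] T. Fraichard and H. Asama, "Inevitable collision states: a step towards safer robots?" *Advanced Robotics*, vol. 18, 2004.

[7] S. Bouraine, T. Fraichard, and H. Salhi, "Provably safe navigation for mobile robots with limited field-of-views in dynamic environments," *Autonomous Robots*, vol. 32, 2012.

[8] S. Vaskov et al., "Towards provably not-at-fault control of autonomous robots in arbitrary dynamic environments," arXiv:1902.02851, 2019.

[9] R. Firoozi, A. Mir, G. Sznaier Camps, and M. Schwager, "OA-MPC: Occlusion-aware MPC for guaranteed safe robot navigation with unseen dynamic obstacles," arXiv:2211.09156, 2022.

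[10] T. Kim, H. K. Park, R. Wada, N. Atanasov, S. Koga, and D. Panagou, "OcclusionCBF: Backup control barrier functions for safe navigation among hidden dynamic obstacles," arXiv:2609.06342, 2026.

[11] M. Hoy, "Methods for collision-free navigation of multiple mobile robots in unknown cluttered environments," arXiv:1401.6775, 2014.

[12] O. Aichholzer et al., "Modem illumination of monotone polygons," *Computational Geometry*, vol. 68, 2018.

[13] C. J. Bishop, "A set containing rectifiable arcs QC-locally but not QC-globally," *Pure Appl. Math. Q.*, vol. 7, 2011.

[14] F. Adiceam, Y. Solomon, and B. Weiss, "Cut-and-project quasicrystals, lattices and dense forests," *J. London Math. Soc.*, vol. 105, 2022.
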